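\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\av}{\operatorname{av}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of Energy Preservation\\ for Scattering Networks on Finite Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arias, Barbieri and Hern\'andez proved that the scattering transform on a finite group preserves energy under either of two admissibility conditions on its low-pass filter. Their proof goes through the matrix-valued Fourier transform and an exponential decay estimate, and for the weaker condition it quotes an inequality of Kueh, Olson, Rockmore and Tan. We give a proof of a few lines that covers both conditions and uses none of these tools. It rests on the fact that the mean of a convolution is the product of the means, and it shows that energy is preserved exactly when the low-pass filter has nonzero mean. We also recover both decay rates, and we prove the approximate invariance estimate with the optimal constant $2$ in place of $4$.

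\noindent\textbf{Keywords:} scattering, energy preservation, Parseval frames, finite groups.
\end{abstract}

\tableofcontents

\section{Introduction}

A scattering network, in the sense of Mallat \cite{Mallat}, passes a signal down an infinite tree. Along each edge it applies a convolution followed by a modulus, and at each vertex it extracts a feature with a low-pass filter $\phi$. When the filters form a Parseval frame, no energy is lost at any single vertex. Energy may nevertheless escape to infinite depth without being extracted, and one wants to know when this is impossible.

Arias, Barbieri and Hern\'andez \cite{ABH} built such networks on an arbitrary finite group $G$ and gave two sufficient conditions. The purpose of this work is to prove their theorem more simply. Below the root every propagated signal is nonnegative. A nonnegative function on a finite set is controlled by its mean, and that mean can be read off from the extracted feature. Since the features tend to zero with depth, so do the propagated signals.

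\subsection{Results}

Let $\chi^1,\dots,\chi^k$ be the irreducible characters of $G$, with degrees $d_1,\dots,d_k$ and with $\chi^1\equiv1$. The filters of \cite{ABH} are the \emph{$G$-wavelets}
\begin{equation}\label{eq:wavelets}
\psi_j=\sum_{r=1}^k d_r\gamma_j(r)\chi^r,\quad 0\le j\le J,
\qquad\text{where}\quad \sum_{j=0}^J|\gamma_j(r)|^2=1\quad\text{for all } r .
\end{equation}
The low-pass filter is $\phi=\psi_0$. The scattering transform $Sf$ of $f\in L^2(G)$ is the family of all the functions
\[
\phi*f,\qquad \phi*|\psi_{j_m}*\cdots|\psi_{j_1}*f|\cdots|,\qquad m\ge1,\quad 1\le j_1,\dots,j_m\le J,
\]
and $\|Sf\|^2$ is the sum of their squared norms.

For a nonempty set $A\subset\{1,\dots,k\}$, put $\chi_A=\sum_{r\in A}d_r\chi^r$ and $\deg A=\sum_{r\in A}d_r^2$. Let $T(A)$ be the set of those $r$ for which $\chi^r$ occurs in the character $|\chi_A|^2$. Define
\[
\beta=\min_{1\le r\le k}|\gamma_0(r)|^2,\qquad
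\beta(A)=\frac{\deg A}{|G|}\,\min_{r\in T(A)}|\gamma_0(r)|^2 .
\]
The main theorem of \cite{ABH} is the identity
\begin{equation}\label{eq:main}
\|Sf\|=\|f\|\qquad\text{for all } f\in L^2(G).
\end{equation}
It is obtained there when $\beta>0$ (admissibility, Theorem 4.6), and more generally when $\beta(A)>0$ for some $A$ (relaxed admissibility, Theorem 5.2 and Remark 5.3).

In Section \ref{sec:wavelets} we check that $G$-wavelets form a Parseval frame. In Section \ref{sec:properties} we prove, with Theorem \ref{th:energy}, that a Parseval frame of convolution filters satisfies \eqref{eq:main} if and only if $\phi$ has nonzero mean. This step involves no representation theory. For $G$-wavelets the criterion reads $\gamma_0(1)\ne0$, and it follows at once from either admissibility condition. \emph{The complete proof of the main theorem consists of Lemma \ref{lem:parseval}, Theorem \ref{th:energy} and Corollary \ref{cor:main}.}

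The remainder of the paper proves the accompanying statements of \cite[Sections 4 and 5]{ABH}, so that no quantitative information is lost. Section \ref{sec:properties} contains stability, injectivity, equivariance and the decay rate $1-\beta$. It also gives approximate invariance, with the optimal constant and without using equivariance. Section \ref{sec:relaxed} gives the decay rate $1-\beta(A)$. The only results we quote are textbook facts about characters.

\subsection{Related work}

The splitting of energy between consecutive layers, identity \eqref{eq:split} below, goes back to Mallat \cite{Mallat}, as does the stability argument. All the proofs of energy preservation that we know start from this identity, and so does ours. They differ in how they show that the energy remaining at depth $m$ tends to zero.

In \cite{ABH} this is done by establishing a geometric decay rate through Plancherel's theorem, once for each admissibility condition. The second rate relies on \cite[Theorem 5]{KORT}. On graphs, Zou and Lerman \cite[Proposition 3.3]{ZL} obtain a rate by expanding in eigenvectors of the Laplacian, keeping the constant one, and comparing the $\ell^1$ and $\ell^2$ norms of a nonnegative vector. We take this comparison from them.

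The closest works are two papers of Getter. In \cite[Corollary II.6 and Remark III.3]{Getter25} he extends the argument of \cite{ZL} by means of a positive eigenvector of $Q^*Q$, where $Q$ is the output operator. That result applies to nonabelian finite groups, and the sufficiency part of Theorem \ref{th:energy} can be deduced from it. In \cite[Theorem 1.4 and Remark 2.2]{Getter26} he shows that a nonzero mean suffices on every locally compact abelian group, using Plancherel's theorem, an auxiliary weight, equivariance and stability. From that paper we take the idea of using only that the output energy at depth $m$ tends to zero.

Thus the ingredients of our proof have precedents, and the simplification lies in what is left out. Once the Parseval identity is known, we use no spectral decomposition, decay rate, auxiliary weight, equivariance or stability. For a reader who wants only the case $\beta>0$ and grants noncommutative Fourier analysis, the proof in \cite{ABH} is already short and the saving is modest. The larger saving is for the theorem at full strength, since the relaxed condition now needs neither a separate estimate nor \cite{KORT}.

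\section{$G$-wavelets and scattering networks}\label{sec:wavelets}

Let $G$ be a finite group with identity $e$. For $f,h:G\to\CC$ we write
\[
\av f=\frac1{|G|}\sum_{x\in G}f(x),\qquad
\langle f,h\rangle=\av(f\overline h),\qquad
f*h(x)=\frac1{|G|}\sum_{y\in G}f(y)h(y^{-1}x),
\]
and $\|f\|^2=\langle f,f\rangle$. Summing the last formula over $x$ gives $\av(f*h)=\av f\cdot\av h$.

We use the following standard facts \cite[Chapter 2]{Isaacs}. The characters $\chi^r$ are orthonormal and constant on conjugacy classes, and $|\chi^r|\le\chi^r(e)=d_r$. Moreover
\begin{equation}\label{eq:characters}
\chi^r(x^{-1})=\overline{\chi^r(x)},\qquad
\chi^r*\chi^s=\frac{\delta_{rs}}{d_r}\,\chi^r,\qquad
\sum_{r=1}^k d_r\chi^r=|G|\,\mathbf 1_{\{e\}} .
\end{equation}
For the operators $P_rf=d_r\chi^r*f$, these three relations say that $P_r^*=P_r$, that $P_rP_s=\delta_{rs}P_r$, and that $\sum_rP_r=I$.

\begin{lemma}\label{lem:parseval}
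The $G$-wavelets \eqref{eq:wavelets} satisfy $\av\phi=\gamma_0(1)$ and
\begin{equation}\label{eq:parseval}
\|f\|^2=\|\phi*f\|^2+\sum_{j=1}^J\|\psi_j*f\|^2,\qquad f\in L^2(G).
\end{equation}
\end{lemma}

\begin{proof}
By orthonormality, $\av\phi=\langle\phi,\chi^1\rangle=\gamma_0(1)$. Since $\psi_j*f=\sum_r\gamma_j(r)P_rf$ is an orthogonal sum,
\begin{equation}\label{eq:diagonal}
\|\psi_j*f\|^2=\sum_{r=1}^k|\gamma_j(r)|^2\,\|P_rf\|^2 .
\end{equation}
Summing over $0\le j\le J$ gives $\sum_r\|P_rf\|^2=\|f\|^2$.
\end{proof}

We call any family $\phi,\psi_1,\dots,\psi_J\in L^2(G)$ satisfying \eqref{eq:parseval} a \emph{Parseval frame}. Its members need not be class functions. Let $\Lambda^m=\{1,\dots,J\}^m$ be the set of paths of length $m$, with $\Lambda^0=\{\emptyset\}$, and let $p+j$ denote the path $p$ followed by $j$. The propagated signals and the features are
\[
U[\emptyset]f=f,\qquad U[p+j]f=|\psi_j*U[p]f|,\qquad S[p]f=\phi*U[p]f .
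\]
We denote their energies at depth $m$ by
\[
E_m(f)=\sum_{p\in\Lambda^m}\|U[p]f\|^2,\qquad F_m(f)=\sum_{p\in\Lambda^m}\|S[p]f\|^2,
\]
and omit $f$ when it is fixed. Thus $E_0=\|f\|^2$ and $\|Sf\|^2=\sum_{m\ge0}F_m$.

\section{Properties of the scattering transform}\label{sec:properties}

\subsection{Stability}

For completeness we recall Mallat's argument \cite[Proposition 2.5]{Mallat}, which gives \cite[Lemma 4.1 and Proposition 4.2]{ABH}. It is not needed for Theorem \ref{th:energy}.

\begin{proposition}[\textbf{Stability}]\label{prop:stability}
For every Parseval frame and all $f,f'\in L^2(G)$, we have $\|Sf-Sf'\|\le\|f-f'\|$. In particular $\|Sf\|\le\|f\|$.
\end{proposition}

\begin{proof}
Let $D_m=\sum_{p\in\Lambda^m}\|U[p]f-U[p]f'\|^2$. Apply \eqref{eq:parseval} to each $U[p]f-U[p]f'$ and use $\big||a|-|b|\big|\le|a-b|$. This gives
\begin{equation}\label{eq:differences}
\sum_{p\in\Lambda^m}\|S[p]f-S[p]f'\|^2\le D_m-D_{m+1}.
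\end{equation}
The sum over $m$ is at most $D_0=\|f-f'\|^2$. For the last assertion take $f'=0$.
\end{proof}

\subsection{Energy preservation}

\begin{theorem}[\textbf{Energy preservation}]\label{th:energy}
A Parseval frame satisfies $\|Sf\|=\|f\|$ for all $f\in L^2(G)$ if and only if $\av\phi\ne0$.
\end{theorem}

\begin{proof}
Applying \eqref{eq:parseval} to each $U[p]f$ with $p\in\Lambda^m$ gives
\begin{equation}\label{eq:split}
E_m=F_m+E_{m+1},\qquad\text{hence}\qquad \|f\|^2=F_0+\dots+F_{m-1}+E_m .
\end{equation}
So $\sum_mF_m$ converges, and $F_m\to0$. Every $u\ge0$ satisfies $(\sum_x u(x))^2\ge\sum_xu(x)^2$, and therefore
\begin{equation}\label{eq:mean}
\|\phi*u\|^2\ \ge\ |\av(\phi*u)|^2\ =\ |\av\phi|^2(\av u)^2\ \ge\ \frac{|\av\phi|^2}{|G|}\,\|u\|^2 .
\end{equation}
For $m\ge1$ the signals $U[p]f$ are nonnegative, so $|\av\phi|^2E_m\le|G|\,F_m$. If $\av\phi\neq0$, then $E_m\to0$, and \eqref{eq:split} gives $\|f\|=\|Sf\|$.

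If $\av\phi=0$, take $f\equiv1$. Every $U[p]f$ is then constant, so $Sf=0$.
\end{proof}

\begin{corollary}\label{cor:main}
The $G$-wavelets \eqref{eq:wavelets} satisfy \eqref{eq:main} if and only if $\gamma_0(1)\ne0$. In particular, \eqref{eq:main} holds if $\beta>0$, or if $\beta(A)>0$ for some $A$.
\end{corollary}

\begin{proof}
The equivalence follows from Lemma \ref{lem:parseval} and Theorem \ref{th:energy}. Clearly $\beta>0$ implies $\gamma_0(1)\ne0$. So does $\beta(A)>0$, because $\langle|\chi_A|^2,\chi^1\rangle=\|\chi_A\|^2>0$ shows that $1\in T(A)$.
\end{proof}

This completes the proof of the main theorem. For $G$-wavelets we now put $\alpha=1-\beta$ and $\Gamma=\max_r|\gamma_0(r)|^2$. By \eqref{eq:diagonal},
\begin{equation}\label{eq:twosided}
\beta\|f\|^2\le\|\phi*f\|^2\le\Gamma\|f\|^2,\qquad f\in L^2(G).
\end{equation}

\begin{remark}
The stronger condition $\beta>0$ is equivalent to the injectivity of $S$. As observed in \cite[Section 4.2]{ABH}, the empty path alone gives $\|Sf-Sf'\|^2\ge\beta\|f-f'\|^2$, by \eqref{eq:twosided}. Conversely, suppose that $\gamma_0(r)=0$. Then $\phi*\chi^r=0$, and the deeper features do not see a change of sign, so $S(\chi^r)=S(-\chi^r)$.
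\end{remark}

\subsection{Equivariance and approximate invariance}

Let $L_gf(x)=f(g^{-1}x)$ and $R_gf(x)=f(xg)$. The map $f\mapsto\psi*f$ always commutes with $R_g$. If $\psi$ is a class function, the substitution $y\mapsto gyg^{-1}$ in the convolution shows that it also commutes with $L_g$. The modulus commutes with both. Hence, for $G$-wavelets, every $S[p]$ commutes with $L_g$ and $R_g$, as in \cite[Proposition 4.7]{ABH}.

Approximate invariance does not depend on this fact. It is a case of an estimate for two arbitrary signals.

\begin{theorem}[\textbf{Decay and approximate invariance}]\label{th:invariance}
For the $G$-wavelets \eqref{eq:wavelets} we have $E_{m+1}\le\alpha E_m$ for all $m\ge0$. Moreover, for all $f,f'\in L^2(G)$ and $m\ge1$,
\begin{equation}\label{eq:two}
\sum_{p\in\Lambda^m}\|S[p]f-S[p]f'\|^2\le\Gamma\alpha^m\big(\|f\|^2+\|f'\|^2\big).
\end{equation}
In particular, if $f'=L_gf$ or $f'=R_gf$, the left side is at most $2\Gamma\alpha^m\|f\|^2$.
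\end{theorem}

\begin{proof}
By \eqref{eq:split} and \eqref{eq:twosided}, $E_{m+1}=E_m-F_m\le\alpha E_m$. For $u,u'\ge0$ we have $\|u-u'\|^2\le\|u\|^2+\|u'\|^2$. So by \eqref{eq:twosided} the left side of \eqref{eq:two} is at most $\Gamma\big(E_m(f)+E_m(f')\big)$, and the first assertion bounds this as claimed.
\end{proof}

The first assertion is \cite[Proposition 4.4]{ABH}, and the case $f'=0$ of \eqref{eq:two} is \cite[Corollary 4.5]{ABH}. The last assertion is \cite[Theorem 4.8]{ABH}, with $2$ in place of $4$.

\begin{example}
The constant $2$ is optimal on every nontrivial group. Take $J=1$, $0<\beta<1$, $\gamma_0\equiv\sqrt\beta$ and $\gamma_1\equiv\sqrt\alpha$. Then $\Gamma=\beta$, and $S[p]f=\sqrt{\beta\alpha^m}\,|f|$ for the only path $p$ of length $m\ge1$. Equality holds in \eqref{eq:two} for $f=\mathbf 1_{\{e\}}$ and $f'=L_gf$ with $g\ne e$.
\end{example}

\section{Decay under the relaxed admissibility condition}\label{sec:relaxed}

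Energy preservation under the relaxed condition is already contained in Corollary \ref{cor:main}. It remains to recover the explicit rate of \cite[Theorem 5.2]{ABH}. Inequality \eqref{eq:kort} below is the result of Kueh, Olson, Rockmore and Tan \cite[Theorem 5]{KORT} that is quoted there. We prove it by testing against the Fej\'er-type kernel $|\chi_A|^2$, and we claim no novelty for this device. It is familiar from Wiener's inequality for positive definite functions \cite{Shapiro}, and an abelian form appears in \cite[Lemma 2.1]{Getter26}.

\begin{theorem}[\textbf{Relaxed decay rate}]\label{th:relaxed}
For the $G$-wavelets \eqref{eq:wavelets} and a nonempty set $A\subset\{1,\dots,k\}$, put $\alpha(A)=1-\beta(A)$. Then $E_{m+1}\le\alpha(A)E_m$ for all $m\ge1$. Consequently, \eqref{eq:two} holds with $\alpha\cdot\alpha(A)^{m-1}$ in place of $\alpha^m$.
\end{theorem}

\begin{proof}
Write $N=\deg A$ and $w=|\chi_A|^2=\sum_{r\in T(A)}n_r\chi^r$, where the $n_r$ are the multiplicities. Then $w\ge0$, $w(e)=N^2$ and $\av w=\|\chi_A\|^2=N$. Since $|\chi^r|\le d_r$, we have $n_r=\langle w,\chi^r\rangle\le d_rN$.

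Let $u\ge0$. Keeping only the term $y=e$ in the convolution gives $w*u\ge N^2u/|G|$. Therefore
\begin{equation}\label{eq:kort}
\frac{N}{|G|}\,\|u\|^2\ \le\ \frac1N\,\langle w*u,u\rangle
\ =\sum_{r\in T(A)}\frac{n_r}{d_rN}\,\|P_ru\|^2\ \le\sum_{r\in T(A)}\|P_ru\|^2 .
\end{equation}
By \eqref{eq:diagonal}, it follows that $\|\phi*u\|^2\ge\beta(A)\|u\|^2$. Hence $F_m\ge\beta(A)E_m$ for $m\ge1$, and \eqref{eq:split} gives the rate. Together with $E_1\le\alpha E_0$, this yields $E_m\le\alpha\cdot\alpha(A)^{m-1}\|f\|^2$, which we insert in the proof of Theorem \ref{th:invariance}.
\end{proof}

The input signal need not be nonnegative, so the factor $\alpha(A)$ is gained only from the second step on. The analogue of \cite[Corollary 4.5]{ABH} mentioned in \cite[Remark 5.3]{ABH} must therefore be read with the exponent $m-1$, as the following example shows.

\begin{example}
Let $G=\ZZ/2\ZZ$, $J=1$, $\gamma_0=(1,0)$, $\gamma_1=(0,1)$ and $A=\{1\}$. Then $\Gamma=1$ and $\alpha(A)=1/2$. If $f$ is the nontrivial character, then $U[1]f=S[1]f\equiv1$. Thus $F_1=1$, whereas $\Gamma\alpha(A)\|f\|^2=1/2$.
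\end{example}

\end{document}
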